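# Universal Rate Adaptation in High-Dimensional Additive Models with Bounded Components and Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for high-dimensional additive regression has been developed one function class at a time. We treat a broad family of classes at once. The covariates and their dyadic intervals are arranged in one binary tree. A class is called invariant if it is closed under the symmetries of this tree, shrinkage of wavelet coefficients and addition of constants.

We assume Gaussian noise and a known bound $b$ on the noise level $\sigma$ and on each component. The random design satisfies an eigenvalue bound and a Bernstein condition. For every invariant class whose minimax risk is below a small multiple of $\sigma^2$, we give a formula for that risk and show that one convex program of polynomial size attains it. Both statements hold up to constant factors. These depend on $b/\sigma$ and on fixed design and tuning constants, but not on the class, the sample size or the dimension. No smoothness threshold or further sample size condition is needed.

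In the same setting we determine the minimax rate of every finite intersection of $\ell_q$-sums of Sobolev, Hölder, Besov, total variation and sup-norm balls, for the smoothness range of the basis. This proves that the interpolating rates of Yao and Zhang are optimal. It also improves the bounds of Raskutti, Wainwright and Yu and of Yao and Zhang for globally bounded functions by a power of the sample size.

## 1 Introduction

In the additive model (AM), one observes

$$y_i=f^*(x_i)+\varepsilon_i,\qquad f^*(x_i)=c^*+\sum_{j=1}^p f_j^*(x_{i,j}),\qquad i=1,\dots,n. \tag{1}$$

For fixed $p$ and components of smoothness $\alpha$, the optimal squared error has the univariate order $n^{-2\alpha/(2\alpha+1)}$ (Stone, 1985). For large $p$, the answer depends on how sparsity and smoothness are combined.

Following Meier, van de Geer and Bühlmann (2009), several combinations have been studied. For $s$ nonzero components of bounded Sobolev norm, Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012) obtained the rate

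$$s\{n^{-2\alpha/(2\alpha+1)}+(\log p)/n\}. \tag{2}$$

When $f^*$ is also globally bounded, the latter paper gives the upper bound

$$(\log s)^{1/2}s^{1/(2\alpha)}n^{-1/2}+(s/n)\log(p/s). \tag{3}$$

For an $\ell_q$ constraint on the Sobolev norms, Yuan and Zhou (2016) found the rate

$$n^{-2\alpha/(2\alpha+1)}+\{(\log p)/n\}^{1-q/2}. \tag{4}$$

Suzuki and Sugiyama (2013) and Tan and Zhang (2019) treated mixed constraints. Each of these estimators is tuned to its class.

Yao and Zhang (2020) asked for one tractable method that works for all of them. Their multi-resolution group Lasso (MR-GL) recovers these bounds without knowledge of sparsity or smoothness. It removes the factor $(\log s)^{1/2}$ from (3) and gives new upper bounds for classes with two smoothness indices. Their theory needs $L_2$-smoothness above $1/2$, which excludes jumps, and it contains no lower bound for the new rates.

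Other adaptive results include those of Abramovich and Lahav (2015) for Sobolev classes on a lattice. Haris, Simon and Shojaie (2018) and Abramovich (2022) cover Besov classes up to logarithmic factors, under compatibility or restricted eigenvalue conditions.

All of this work checks an estimator against a list of classes, and a new class requires a new analysis. In this paper we replace the list by a symmetry assumption. We arrange the covariates and their dyadic intervals in one binary tree and set

$$\mathcal R_\tau(f)=\min_T\big\{\|f-f_T\|^2+\tau|T|\big\}, \tag{5}$$

where $T$ ranges over rooted subtrees and $f_T$ is the part of the wavelet expansion of $f$ carried by $T$. Under the boundedness and design assumptions stated in the abstract, we prove the following.

- One convex estimator has risk of order at most $\mathcal R_{\sigma^2/n}(f^*)+\sigma^2/n$, provided that this quantity is below a small multiple of $\sigma^2$ (Theorem 1).
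- For every single $f$, no estimator has a smaller order of risk over the functions obtained from $f$ by rearranging the tree, shrinking coefficients and adding constants (Theorem 2).
- Hence the same estimator is rate minimax over every invariant class with minimax risk below a small multiple of $\sigma^2$ (Theorem 3).
- For intersections of $\ell_q$-sums of classical smoothness balls, the rate is an explicit maximum over two numbers (Theorem 4).

For example, the minimax rate for the class behind (3) is $\min(s\epsilon_n^2,\epsilon_n)$, where $\epsilon_n^2=n^{-2\alpha/(2\alpha+1)}+(\log p)/n$. It tends to zero with no sparsity assumption when $\log p=o(n)$.

The closest general results concern sequence and linear models. Donoho, Liu and MacGibbon (1990) determine the minimax risk of quadratically convex orthosymmetric sets up to a constant. Donoho (1993) treats solid orthosymmetric sets by thresholding, with a logarithmic loss. Neykov (2026) gives fast near-optimal estimators for balls of symmetric norms. Edmunds and Netrusov (2014) compute entropy numbers of $\ell_q$-sums. The hyperrectangle lower bounds used in the first two papers miss the cost of selecting covariates. Theorem 2 captures this cost, together with the cost of locating features within each component.

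Several ingredients are known. Criterion (5) is that of dyadic CART and tree approximation (Donoho, 1997; Cohen, Dahmen, Daubechies and DeVore, 2001). The main part of our penalty is the tree norm of Micchelli, Morales and Pontil (2013), which is one of the relaxations of Obozinski and Bach (2012). The upper bound uses localization by convexity as in van de Geer (2008), and an approximate decomposability inequality modeled on the analysis of Slope by Bellec, Lecué and Tsybakov (2018). What we add is that the tree norm loses only a constant relative to (5) under a random design, and that (5) is a lower bound function by function. Both facts come from the isotonic regression of the squared coefficients along the tree.

**Notation:** The $x_i$ are iid with law $P$ on $[0,1]^p$, the marginals of $P$ have densities, and $n\ge2$. The $\varepsilon_i$ are iid $N(0,\sigma^2)$ and independent of the design. An additive function is written $f=c+\sum_j f_j$ with $\int_0^1 f_j=0$. We put

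$$\|f\|^2=\sum_j\int_0^1f_j^2,\qquad \|f\|_{\max}=\max_j\|f_j\|_\infty,\qquad \|f\|_P^2=\int f^2dP,\qquad f^\circ=f-\int f\,dP.$$

The first two quantities ignore the intercept. For an array $e=(e_v)$ we write $e(T)=\sum_{v\in T}e_v$. The minimax risk of a class is

$$R^*(\mathcal F)=\inf_{\tilde f}\sup_{f^*\in\mathcal F}\mathbb E\|\tilde f-f^*\|_P^2,$$

where $\tilde f$ may depend on $\mathcal F$, $P$ and $\sigma$.

## 2 A tree-structured group Lasso

We first describe the tree and then define the estimator.

### 2.1 Tree structure

Let $p=2^{k_0}$. Remark 1 treats general $p$. The nodes of depth less than $k_0$ are the dyadic groups of covariates: the root is $\{1,\dots,p\}$, its children are the two halves, and so on. The nodes of depth $k_0+k$ are the pairs $(j,I)$, where $I\subseteq[0,1]$ is a dyadic interval of length $2^{-k}$. The children of $(j,I)$ correspond to the halves of $I$.

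A *subtree* is a finite, possibly empty, set of nodes that contains the parent of each of its non-root members. By the Catalan formula, there are at most $4^t$ subtrees with at most $t$ nodes.

Fix an integer $m\ge1$. We use the piecewise polynomial wavelets of Alpert (1993), which are the Haar wavelets when $m=1$. For $v=(j,I)$, let $W_v$ consist of the functions of $x_j$ that

- vanish off $I$,
- are polynomials of degree less than $m$ on each half of $I$, and
- are orthogonal to all polynomials of degree less than $m$ on $I$, or only to the constants if $I=[0,1]$.

For a group of covariates put $W_v=\{0\}$. Each $W_v$ has dimension at most $2m$, and every additive function has an orthogonal expansion $f=c+\sum_vf_v$ with $f_v\in W_v$.

Write $f_T=\sum_{v\in T}f_v$, and say that $T$ *carries* $f$ if $f_v=0$ off $T$. Let $f_{[v]}$ be the sum of $f_u$ over the nodes $u$ at or below $v$.

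For a subtree $T$, each component of $f_T$ is zero or is the projection of $f_j$ on the piecewise polynomials of a dyadic partition. For $v=(j,I)$ with $I\ne[0,1]$, the function $f_{[v]}$ is the residual of the polynomial projection of $f_j$ on $I$. The sup norm of a polynomial of degree less than $m$ on an interval is at most $m$ times its root mean square. Therefore

$$\|f_T\|_{\max}\le m\|f\|_{\max},\qquad \|f_{[j,I]}\|_\infty\le(m+1)\|f_j\|_\infty,\qquad \|f_{[j,I]}\|^2\le|I|\,\|f_j\|_\infty^2. \tag{6}$$

### 2.2 Estimation through a convex program

Let $\mathbb T_n$ consist of the groups of covariates and the nodes $(j,I)$ with $|I|>1/n$. It has $O(np)$ nodes. An array is *monotone* if its value at a child never exceeds its value at the parent. For $f$ carried by $\mathbb T_n$, define

$$\Omega(f)=\inf_\eta\ \frac12\sum_{v\in\mathbb T_n}\Big(\frac{\|f_v\|^2}{\eta_v}+\eta_v\Big), \tag{7}$$

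where $\eta$ ranges over positive monotone arrays. The expression is jointly convex in $(f,\eta)$, so $\Omega$ is a seminorm.

Let $h_v(f)$ be the maximum of $\|f_{[u]}\|_\infty$ over the nodes $u=(j,I)$ at or below $v$. Our penalty is

$$\operatorname{pen}(f)=\frac{\Omega(f)}{\sqrt n}+\frac1n\sum_{v\in\mathbb T_n}h_v(f). \tag{8}$$

Its two terms match the two terms in Bernstein's inequality. The second allows us to use intervals that contain very few observations.

Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le2b$ and to $2b|u|-2b^2$ otherwise. The estimator $\hat f$ is any measurable minimizer, to within $b^2/n$, of

$$Q(f)=\frac1n\sum_{i=1}^nH\big(y_i-f(x_i)\big)+Ab\operatorname{pen}(f) \tag{9}$$

over the additive $f$ carried by $\mathbb T_n$ with $\|f\|_{\max}\le mb$. Here $A$ is a constant and the intercept is free. This is a second-order cone program of size polynomial in $(n,p)$ when $m\le2$. For larger $m$ it is a semidefinite program of polynomial size, because nonnegativity of a polynomial on an interval is a semidefinite constraint.

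The *isotonic regression* of an array on a finite tree is its Euclidean projection on the monotone arrays. For integers $t\ge1$, put

$$|g|_t=\max\big\{(t/n)^{1/2}\|g\|,\ (t/n)\|g\|_{\max}\big\}.$$

**Lemma 1.** *Let $f$ and $g$ be carried by $\mathbb T_n$.*

*(i) If $w$ is the isotonic regression of $(\|f_v\|^2)$, then*

$$\Omega(f)=\sum_v\sqrt{w_v},\qquad \mathcal R_\tau(f)=\sum_v\min(w_v,\tau).$$

*The second identity holds with the tree cut at any finite depth.*

*(ii) If a subtree $T\subseteq\mathbb T_n$ carries $f$, then*

$$\operatorname{pen}(f+g)-\operatorname{pen}(f)\ge\operatorname{pen}(g)-2\sqrt{|T|/n}\,\|g\|-(m+1)\big(\|f\|_{\max}+\|g\|_{\max}\big)|T|/n.$$

*(iii) Let $t\ge1$ be an integer. Up to its intercept, $g$ is a finite sum $\sum_ig^{(i)}$, where $g^{(i)}$ is carried by a subtree with at most $t_i$ nodes, the $t_i\ge t$ are integers, and*

$$\sum_i|g^{(i)}|_{t_i}\le m|g|_t+6\operatorname{pen}(g).$$

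The isotonic regression averages over its own level sets $B$. Part (i) therefore gives $\Omega(f)=\sum_B|B|^{1/2}\|f_B\|$. This is a group Lasso penalty whose groups are determined by $f$, whereas MR-GL fixes the groups to be resolution levels. No logarithmic weights appear in (7). The cost $\log p$ of selecting a covariate is the length of the path that leads to it.

## 3 Theoretical Results

We use two conditions on the design, with a constant $\Lambda\ge1$. Both concern additive functions $g$:

$$\log\int e^{g^\circ}dP\le\Lambda\|g\|^2\quad\text{whenever }\|g\|_{\max}\le1, \tag{B}$$

$$\|g^\circ\|_P^2\ge\|g\|^2/\Lambda. \tag{E}$$

For $0<\xi\le1$, the restricted condition $(\mathrm E_\xi)$ asks for (E) only when $g$ is carried by $\mathbb T_n$ and $\operatorname{pen}(g)\le\xi\|g\|$. These are conditions on the population. Section 4 verifies them for dependent designs.

### 3.1 General error bounds

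**Theorem 1.** *Assume (B), $(\mathrm E_\xi)$, $\sigma\le b$ and $\|f^*\|_{\max}\le b$. There is $A_0=A_0(\Lambda,m)$ such that the following holds for $A\ge A_0$, with $c,C>0$ depending only on $(\Lambda,m,A)$.*

*(i) Let $t\ge1$ and $\delta^2=\mathcal R_{b^2/n}(f^*)+b^2t/n$. If $\delta^2\le c\,\xi^2b^2$, then with probability at least $1-e^{-t}$,*

$$\|\hat f-f^*\|_P^2+\|\hat f-f^*\|^2\le C\delta^2.$$

*(ii) If $\xi=1$ and $\mathcal R_{b^2/n}(f^*)\le cb^2/2$, then*

$$\mathbb E\|\hat f-f^*\|_P^2\le C\big\{\mathcal R_{b^2/n}(f^*)+b^2/n\big\}.$$

The theorem assumes no smoothness and has no separate truncation term. The tuning does not depend on the confidence level. For part (i), it is enough that the noise is symmetric and $\mathbb P(|\varepsilon_i|\le b)\ge1/2$.

A weak coefficient group is charged its squared norm in (5). The MR-GL bound charges its norm times the penalty level. This difference accounts for the improvement over (3) in Corollary 1.

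### 3.2 Adaptive optimality over invariant classes

An *automorphism* $\pi$ of the tree is obtained by exchanging the two branches below any chosen set of nodes. Spaces $W_v$ of the same depth are identified by translating the interval and relabeling the covariate. Thus $\pi$ sends $f_v$ to an element $\pi f_v$ of $W_{\pi(v)}$. The set of *copies* of $f$ is

$$\mathcal O(f)=\Big\{c+\sum_vt_v\,\pi f_v:\ c\in\mathbb R,\ |t_v|\le1,\ \pi\text{ an automorphism}\Big\}.$$

**Theorem 2.** *Assume (B) and (E). For every additive $f$ with $\|f\|<\infty$,*

$$R^*\big(\mathcal O(f)\big)\ge c\big\{\mathcal R_{\sigma^2/n}(f)+\sigma^2/n\big\},$$

*where $c>0$ depends only on $\Lambda$.*

Call $\mathcal F$ *invariant* if $\mathcal O(f)\subseteq\mathcal F$ for all $f\in\mathcal F$. Define

$$\mathcal R(\mathcal F)=\frac{\sigma^2}n+\sup_{f\in\mathcal F}\ \min_T\Big\{\|f-f_T\|^2+\frac{\sigma^2|T|}n\Big\}.$$

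Since $\mathcal R_{b^2/n}\le(b/\sigma)^2\mathcal R_{\sigma^2/n}$, Theorems 1 and 2 give the main result.

**Theorem 3.** *Assume (B), (E), $\sigma\le b$ and $A\ge A_0$. There are $c,C>0$, depending only on $(\Lambda,m,A,b/\sigma)$, with the following property. Every invariant class $\mathcal F$ with $\sup_{f\in\mathcal F}\|f\|_{\max}\le b$ satisfies $R^*(\mathcal F)\ge c\mathcal R(\mathcal F)$. If $R^*(\mathcal F)\le c\sigma^2$ or $\mathcal R(\mathcal F)\le c\sigma^2$, then*

$$c\,\mathcal R(\mathcal F)\ \le\ R^*(\mathcal F)\ \le\ \sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_P^2\ \le\ C\,\mathcal R(\mathcal F).$$

The class need not be convex and may depend on $n$ and $p$. Unions and intersections of invariant classes are invariant. Each of the following constraints defines one:

- a bound on an $\ell_q$ or weak-$\ell_q$ norm of the components' Besov sequence norms;
- a prescribed list of smoothness indices and radii, assigned to the covariates in an unknown order;
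- confinement of the active covariates to a given number of dyadic groups of given size;
- fast decay of the coefficients away from a given number of branches, which models isolated singularities.

The bound on $\|f\|_{\max}$ can be imposed by the invariant constraint $\sum_{I\ni x}|I|^{-1/2}\|f_{j,I}\|\le b/(2m)$ for all $j$ and $x$.

**Remark 1.** If $2^{k_0-1}<p<2^{k_0}$, place the covariates in the first $p$ positions and give the other positions zero spaces. Theorem 1 is unchanged.

Theorem 3 then holds for classes closed under all permutations of the covariates, automorphisms within covariates, shrinkage and addition of constants. To see this, split $f=f'+f''$ according to the two halves of the tree. Then $\mathcal R_\tau(f)\le\mathcal R_\tau(f')+\mathcal R_\tau(f'')$, and $f''$ can be moved into the first half. That half is a complete tree, to which Theorem 2 applies. Omitting the root changes $\mathcal R_\tau$ by at most $\tau$.

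### 3.3 Rates for classical smoothness classes

Classical smoothness balls need not be invariant, because the basis is discontinuous. They are covered by the following definition. Fix a $C^\infty$ function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$.

A norm $\mathcal N$ on univariate functions of mean zero has *order* $\alpha\ge0$ if two conditions hold with a constant $C_{\mathcal N}$:

(a) For each $g$ and each real $d\ge1$, some subtree $T$ of the tree of dyadic intervals has $|T|<d$ and $\|g-g_T\|\le C_{\mathcal N}\mathcal N(g)d^{-\alpha}$.

(b) For all $k\ge0$ and $|t_l|\le1$, we have $\mathcal N\big(\sum_{0\le l<2^k}t_l\psi(2^k\cdot-l)\big)\le C_{\mathcal N}2^{k\alpha}$.

The $L_r$ norms with $2\le r\le\infty$ have order $0$, and total variation has order $1$. The Besov norms $B^\alpha_{r,r'}$ with $r,r'\in[1,\infty]$ have order $\alpha$ when $(1/r-1/2)_+<\alpha<m$. These include the Sobolev and Hölder norms.

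Here (b) follows by scaling, and (a) is the construction of Birgé and Massart (2000). One keeps all intervals down to level $k$. At level $k+i$ one keeps the $\lfloor2^ki^{-3}\rfloor$ largest coefficients and their ancestors. This uses $O(2^k)$ nodes and leaves an error $O(\mathcal N(g)2^{-k\alpha})$.

Take finitely many norms $\mathcal N_i$ of orders $\alpha_i$, exponents $q_i\in(0,\infty]$ and radii $M_i>0$, together with $1\le s\le p$. Let

$$\mathcal F=\Big\{f:\ \#\{j:f_j\ne0\}\le s,\quad \big\|\big(\mathcal N_i(f_j)\big)_{j\le p}\big\|_{q_i}\le M_i\ \text{ for all }i\Big\}. \tag{10}$$

We always include the constraint $\|f\|_{\max}\le b$, for which $\alpha_i=0$ and $q_i=\infty$.

**Theorem 4.** *Assume (B), (E), $\sigma\le b$ and $A\ge A_0$, with any $p\ge1$. For the class (10), put*

$$\Psi=\frac{\sigma^2}n+\max_{u\in\{1,\dots,s\}}\ \sup_{d\ge1}\ u\,\min\Big\{\frac{\sigma^2}n\Big(d+\log\frac{ep}u\Big),\ \min_i\frac{M_i^2}{u^{2/q_i}d^{2\alpha_i}}\Big\}. \tag{11}$$

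*Then $R^*(\mathcal F)\ge c\Psi$. If $\Psi\le c\sigma^2$, then $\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_P^2\le C\Psi$. The constants depend only on $(\Lambda,m,A,b/\sigma)$ and the $(\alpha_i,q_i,C_{\mathcal N_i})$.*

Thus a least favorable configuration consists of $u$ components of equal size, each oscillating at a single frequency $d$. Mixing several scales gains at most a constant factor, even at critical values of the indices.

**Corollary 1.** *In Theorem 4, fix $\sigma$ and $b$, and let $\log p\le n$. Let $\mathcal N$ have order $\alpha>0$. Each expression below is a minimax lower bound up to a constant. It is attained by $\hat f$, up to a constant, whenever it is sufficiently small.*

*(i) For at most $s$ nonzero components with $\mathcal N(f_j)\le1$:*

$$s\big\{n^{-2\alpha/(2\alpha+1)}+n^{-1}\log(ep/s)\big\}.$$

*(ii) For $\sum_j\mathcal N(f_j)^q\le1$, with $0<q<2$ and $p\ge n$: the rate (4).*

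*(iii) Let $\alpha>1/2$, $0<q\le1$ and $p\ge n$, and let $\mathcal N_0$ have order $\alpha_0\le\alpha$. For $\sum_j\mathcal N(f_j)\le1$ and $\sum_j\mathcal N_0(f_j)^q\le1$:*

$$n^{-\gamma/2}+\Big(\frac{\log p}n\Big)^{1-q/2},\qquad \gamma=\frac{(2-q)(\alpha-1/2)+(1-q/2-q\alpha_0)_+}{\alpha-1/2+(1-q/2-q\alpha_0)_+}.$$

*(iv) For the class in (i) with the added constraint $\sum_j\|f_j\|_\infty\le b$:*

$$\min(s\epsilon_n^2,\ \epsilon_n),\qquad \epsilon_n^2=n^{-2\alpha/(2\alpha+1)}+(\log p)/n.$$

Parts (i) and (ii) give (2) and (4) adaptively, without logarithmic loss, also for rough or discontinuous components. The exponent in (iii) is that of Yao and Zhang (2020, Proposition 1), which is therefore optimal. The critical value $\alpha_0=1/q-1/2$ is included.

For components of mean zero, $\sum_j\|f_j\|_\infty$ is within a factor of two of $\|\sum_jf_j\|_\infty$. So (iv) covers the globally bounded class of Raskutti, Wainwright and Yu. As an example, take $\alpha=1$ and $s=p=n$. The bound (3) and the MR-GL bound do not tend to zero, while the minimax rate is $n^{-1/3}$.

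## 4 Random Designs

### 4.1 Designs that satisfy the conditions

**Proposition 1.** *Suppose that all marginal densities lie between $1/\nu$ and $\nu$.*

*(i) If $P$ has a Gaussian copula whose correlation matrix has spectrum in $[1/\nu,\nu]$, then (B) and (E) hold with $\Lambda$ depending only on $\nu$. This includes independent covariates.*

*(ii) If the covariates can be split into $K$ sets, each consisting of mutually independent variables, then (B) holds with $\Lambda$ depending only on $(\nu,K)$.*

Condition (E) for Gaussian copulas is due to Guo and Zhang (2022). The estimator does not use $P$, except that the choice of $A$ requires an upper bound on $\Lambda$.

### 4.2 The sample size and the role of (B)

Write the target rate as $s_1/n$. The random design theorem for MR-GL assumes

$$n\gg s_1(\log s_1)^2(\log n)\log(np).$$

For the classes in Corollary 1, this forces $\log p=o(\sqrt n)$. Theorems 3 and 4 need only $s_1\le cn$. When that condition fails, their lower bounds show that every estimator has maximal risk at least a constant times $\sigma^2$.

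The assumptions of the two theories are not nested. MR-GL needs neither (B) nor a known bound on the components, and it tracks the dependence on $\sigma$ as $\sigma\to0$. Our upper and lower bounds match only when $b/\sigma$ is bounded.

Some condition like (B) is needed for the formula in Theorem 3. Suppose that with probability $1/2$ all covariates equal one uniform variable, and that otherwise they are independent and uniform. Then (E) holds with $\Lambda=2$.

Take unit wavelets $\psi_1,\dots,\psi_p$ on the intervals of length $1/p$, and put

$$g_l=p^{-1}\sum_j\psi_l(x_j),\qquad f=\sigma n^{-1/2}\sum_lg_l.$$

Then $\|f\|^2=\sigma^2/n$, so $\mathcal R(\mathcal O(f))\le2\sigma^2/n$. However, the $g_l$ are orthogonal in $L_2(P)$, with squared norms in $[1/2,1]$. Giving them random signs, as in the proof of Theorem 2, shows that $R^*(\mathcal O(f))\ge cp\sigma^2/n$.

## 5 Appendix

**Isotonic regression.** We recall two standard facts (Robertson, Wright and Dykstra, 1988), with their short proofs. On a finite tree, the cone of monotone arrays is generated by the constants and the indicators of subtrees. By the projection theorem, a monotone $w$ is the isotonic regression of $e$ if and only if

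$$e(T)\le w(T)\ \text{ for all subtrees }T,\quad\text{with equality for all }T=\{w>u\},\ u\in\mathbb R. \tag{12}$$

In particular, $e$ and $w$ have equal sums on each level set of $w$.

If $w$ and $w'$ are the isotonic regressions of $e$ and $e'$, then

$$\sum_v|w_v-w'_v|\le\sum_v|e_v-e'_v|. \tag{13}$$

Suppose first that $e\le e'$. Put $T=\{w>u\}$, $T'=\{w'>u\}$ and $D=T\setminus T'$. Applying (12) to $T\cap T'$ and $T\cup T'$ gives

$$w(D)\le e(D)\le e'(D)\le w'(D).$$

This forces $D=\emptyset$, so $w\le w'$. In general, comparison with the isotonic regression of $e\vee e'$ gives $\sum(w-w')_+\le\sum(e-e')_+$. Exchanging $e$ and $e'$ proves (13).

**Proof of Lemma 1.** (i) Put $e_v=\|f_v\|^2$. If $\eta$ is positive and monotone, then $-1/\eta$ is monotone. Hence $\sum e_v/\eta_v\ge\sum w_v/\eta_v$, and $\Omega(f)\ge\sum\sqrt{w_v}$. The choice $\eta=\sqrt w+\epsilon$ with $\epsilon\downarrow0$ gives equality.

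By (12),

$$e(T^c)+\tau|T|\ge w(T^c)+\tau|T|\ge\sum_v\min(w_v,\tau),$$

with equality for $T=\{w>\tau\}$.

(ii) Fix a positive monotone $\eta$ and split the sum in (7) for $f+g$ into two parts. The part over $T$ is at least

$$\Omega(f+g_T)\ge\Omega(f)-\Omega(g_T)\ge\Omega(f)-\sqrt{|T|}\,\|g\|.$$

Call the remaining part $\Sigma$. For $a>0$, the array equal to $a$ on $T$ and to $\min(\eta_v,a)$ off $T$ is monotone. Since $1/\min(\eta_v,a)\le1/\eta_v+1/a$,

$$\Omega(g)\le\Sigma+\tfrac12\big(\|g\|^2/a+a|T|\big).$$

Optimizing over $a$ and $\eta$ gives

$$\Omega(f+g)\ge\Omega(f)+\Omega(g)-2\sqrt{|T|}\,\|g\|.$$

Off $T$ we have $h_v(f)=0$ and $h_v(f+g)=h_v(g)$. On $T$ we bound $h_v(f)$ and $h_v(g)$ by (6). This proves (ii).

(iii) Let $e_v=\|g_v\|^2$, with isotonic regression $w$. The array $a_v=\sqrt{w_v/n}+h_v(g)/n$ is monotone and sums to $\operatorname{pen}(g)$. For $i\in\mathbb Z$, the sets $S_i=\{a_v>2^i\}$ are subtrees, and

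$$\sum_i2^i|S_i|\le2\operatorname{pen}(g).$$

Let $S$ be the largest $S_i$ with at most $t$ nodes. Up to the intercept,

$$g=g_S+\sum_{i:\,|S_i|>t}g_{S_i\setminus S_{i+1}},$$

and only finitely many terms are nonzero. By (6), $|g_S|_t\le m|g|_t$.

Within one covariate, $g-g_{S_i}$ is the sum of $g_{[v]}$ over the highest nodes of that covariate outside $S_i$. These functions have disjoint supports and are bounded by $n2^i$. Therefore

$$\|g_{S_i\setminus S_{i+1}}\|_{\max}\le3n2^i.$$

The set $U=\{w>n4^{i+1}\}$ lies in $S_{i+1}$, so (12) gives

$$\|g_{S_i\setminus S_{i+1}}\|^2\le e(S_i)-e(U)\le w(S_i\setminus U)\le n4^{i+1}|S_i|.$$

Thus $|g_{S_i\setminus S_{i+1}}|_{|S_i|}\le3\cdot2^i|S_i|$. Summing over $i$ proves (iii). $\square$

**Proof of Theorem 1.** Constants depend only on $(\Lambda,m)$ unless stated otherwise.

*Step 1: moments.* Apply (B) to $ag$ with $a\to0$. Also apply it to $\pm g/\beta$, where $\beta\ge\max(\|g\|,\|g\|_{\max})$. Since $|u|^k\le C(\cosh u-1)$ for $k=3,4$, we obtain

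$$\|g^\circ\|_P^2\le2\Lambda\|g\|^2,\qquad \int|g^\circ|^kdP\le C\beta^{k-2}\|g\|^2\quad(k=3,4). \tag{14}$$

*Step 2: the Rademacher process.* Let $\zeta_i$ be independent random signs, and put $\nu_n(g)=n^{-1}\sum_i\zeta_ig^\circ(x_i)$. We claim that for each integer $l\ge1$, with probability at least $1-e^{-l}$,

$$|\nu_n(g)|\le C\{\operatorname{pen}(g)+|g|_l\}\quad\text{for all }g\text{ carried by }\mathbb T_n. \tag{15}$$

If $|g|_k\le1$, then $\tilde g=(k/n)g$ has $\|\tilde g\|_{\max}\le1$ and $\|\tilde g\|^2\le k/n$. Condition (B) gives $\mathbb Ee^{k\nu_n(g)}\le e^{\Lambda k}$.

There are at most $4^k$ subtrees with at most $k$ nodes. The functions with zero intercept carried by one of them form a space of dimension at most $2mk$. Its unit ball for $|\cdot|_k$ has a $1/2$-net of size at most $5^{2mk}$.

Put $u=\Lambda+\log4+2m\log5+2$. Outside an event of probability $\sum_{k\ge l}e^{-2k}\le e^{-l}$, we have $|\nu_n(g)|\le2u|g|_k$ on all these spaces, for all $k\ge l$. Lemma 1(iii) now gives (15).

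*Step 3: the local set.* Let $T$ attain $\mathcal R_{b^2/n}(f^*)$. By (6), deleting a node with $|I|\le1/n$ and its descendants increases the approximation error by at most $b^2/n$. We may therefore take $T\subseteq\mathbb T_n$.

Let $\bar f$ be $f_T^*$ plus the constant for which $\int\bar f\,dP=\int f^*dP$. It is feasible in (9), and

$$\|\bar f-f^*\|^2\le\delta^2,\qquad \|\bar f-f^*\|_P^2\le2\Lambda\delta^2,\qquad b^2|T|/n\le\delta^2. \tag{16}$$

Let $\kappa\in(0,1]$ and $K\ge1$ be constants chosen below, and let $A\ge1$. Put $\rho=K\delta$ and $c=K^{-2}$, so that $\rho\le\xi b$. Let $\mathcal L$ consist of the additive $g$ carried by $\mathbb T_n$ with

$$\|g\|_{\max}\le2mb,\qquad \|g\|_P\le\rho,\qquad Ab\operatorname{pen}(g)\le\kappa\rho^2. \tag{17}$$

On $\mathcal L$ we have $\operatorname{pen}(g)\le\xi\rho$. So either $\|g\|\le\rho$ or $(\mathrm E_\xi)$ applies. In both cases $\|g\|\le\sqrt\Lambda\,\rho$.

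*Step 4: curvature.* The function $\varphi(u)=\mathbb E\{H(\varepsilon_1-u)-H(\varepsilon_1)\}$ is even and convex. Its second derivative is $\mathbb P(|\varepsilon_1-u|\le2b)$, which is at most $1$ and is at least $1/2$ on $[-b,b]$. Hence

$$\frac{u^2}{4(1+|u|/b)}\le\varphi(u)\le\frac{u^2}2.$$

Suppose that $g\in\mathcal L$ and $\|g\|_P=\rho$. By (14), $\int|g|^3dP\le Cb\rho^2$. The Cauchy–Schwarz inequality gives

$$2\int\varphi(g/2)\,dP\ge\frac{\rho^4}{8\big(\rho^2+b^{-1}\int|g|^3dP\big)}\ge\kappa\rho^2 \tag{18}$$

for a suitable $\kappa=\kappa(\Lambda,m)$, which we now fix.

*Step 5: the empirical process.* Let $Z$ be the supremum over $g\in\mathcal L$ of the absolute deviation from its mean of

$$\frac1n\sum_i\big\{H(y_i-\bar f(x_i)-g(x_i))-H(y_i-\bar f(x_i))\big\}.$$

Put $Z'=\sup_{g\in\mathcal L}|n^{-1}\sum_i\zeta_ig(x_i)|$. The function $H$ is $2b$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

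$$(\mathbb EZ^t)^{1/t}\le8b\,\{\mathbb E(Z')^t\}^{1/t}.$$

We have $Z'\le\rho|n^{-1}\sum_i\zeta_i|+\sup_{\mathcal L}|\nu_n|$. By (15) and Hoeffding's inequality, for each integer $l\ge1$,

$$Z'\le C\big\{\kappa\rho^2/(Ab)+\rho\sqrt{l/n}+bl/n\big\}$$

with probability at least $1-3e^{-l}$. Integrating bounds $\{\mathbb E(Z')^t\}^{1/t}$ by the same expression with $l=t$ and a larger $C$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$Z\le C_1\big(\kappa\rho^2/A+\delta\rho+\delta^2\big). \tag{19}$$

Set $A_0=\max(1,2C_1)$.

*Step 6: proof of (i).* Suppose that (19) holds and $\hat f-\bar f\notin\mathcal L$. Then some $g=\lambda(\hat f-\bar f)$ with $0<\lambda<1$ lies in $\mathcal L$ and gives equality in one of the last two constraints in (17). By convexity,

$$Q(\bar f+g)\le Q(\bar f)+b^2/n.$$

Convexity and evenness of $\varphi$ give

$$\varphi(g+\bar f-f^*)\ge2\varphi(g/2)-\varphi(\bar f-f^*).$$

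Combining these with Lemma 1(ii), (16) and (19), we get

$$2\int\varphi(g/2)\,dP+Ab\operatorname{pen}(g)\le\tfrac12\kappa\rho^2+CA(\delta\rho+\delta^2).$$

The left side is at least $\kappa\rho^2$, by (17) or (18). This is impossible if $K=\rho/\delta$ is large enough in terms of $(\Lambda,m,A)$. Hence $\hat f-\bar f\in\mathcal L$, and (i) follows from (16).

*Step 7: proof of (ii).* Constants may now depend on $A$. Part (i) holds for $1\le t\le cn/2$, and we need a crude bound for the remaining tail.

Put $U=Q(\bar f)+b^2/n$. Since $|T|\le n$ and $\|\bar f\|^2\le|T|b^2$, we have $\operatorname{pen}(\bar f)\le Cb\sqrt n$. With (14) and $H(u)\le2b|u|$, this gives $\mathbb EU^4\le Cb^8n^2$.

Both $f=\hat f$ and $f=\bar f$ satisfy $Q(f)\le U$. Therefore

$$\sum_j\|f_j\|_\infty\le n\operatorname{pen}(f)\le nU/b,\qquad |y_1-f(x_1)|\le b+nU/(2b).$$

It follows that $\|\hat f-\bar f\|_\infty\le2b+5nU/b$, and so $\mathbb E\|\hat f-f^*\|_P^4\le Cb^4n^6$.

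Now integrate (i) up to $t=cn/2$. By Cauchy–Schwarz, the remaining event contributes at most $Cb^2n^3e^{-cn/4}\le C'b^2/n$. If $cn/2<1$, the crude bound alone suffices. $\square$

The lower bound uses the following estimate. It says that a subtree with few leaves has little overlap with a random image of itself. Let $\ell(S)$ be the number of nodes of $S$ that have no child in $S$.

**Lemma 2.** *Let $\pi$ be a uniformly random automorphism of a complete binary tree of finite depth. For nonempty subtrees $S$ and $S'$,*

$$M(S,S'):=\mathbb E\,(4/3)^{|\pi S\cap S'|}\le2^{\ell(S)+\ell(S')-1}.$$

**Proof.** We use induction on the depth. Put $L=2^{\ell(S)+\ell(S')-1}\ge2$. If either subtree is a single node, then $M=4/3\le L$.

Otherwise let $S_0,S_1$ and $S_0',S_1'$ be the branches below the root, and set $M=1$ when an argument is empty. Conditioning on the exchange at the root gives

$$M(S,S')=\tfrac23\big\{M(S_0,S_0')M(S_1,S_1')+M(S_0,S_1')M(S_1,S_0')\big\}.$$

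If each subtree has exactly one nonempty branch, this is at most $\frac23(L+1)\le L$. If one of them has two nonempty branches, each product is at most $L/2$, so $M\le2L/3$. $\square$

**Proof of Theorem 2.** Put $\tau=\sigma^2/n$. The set $\mathcal O(f)$ contains all constants, so its minimax risk is at least $\tau$.

Truncations of $f$ are copies of $f$, and their values of $\mathcal R_\tau$ converge to $\mathcal R_\tau(f)$. We may therefore work on a tree of finite depth. Put $e_v=\|f_v\|^2/\tau$, let $w$ be its isotonic regression, and set

$$R=\sum_v\min(w_v,1)=\mathcal R_\tau(f)/\tau,\qquad R_0=\sum_v\min(e_v,1).$$

We construct a random copy $X$ of $f$ and a number $D\ge R/40$ such that, for every possible value $X'$ of $X$,

$$\|X\|^2=\tau D,\qquad \mathbb P\big(\|X-X'\|^2<\tau D/4\big)\le e^{-D/10}. \tag{20}$$

*Case 1: $R_0\ge R/40$.* Shrink $f_v$ to squared norm $\tau a_v$, where $a_v=\min(e_v,1)$, and give the nodes independent random signs. Take $D=R_0$. Then $\|X-X'\|^2=4\tau\sum_va_vB_v$, with independent Bernoulli$(1/2)$ variables $B_v$. Since $\sum a_v^2\le D$, Hoeffding's inequality gives

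$$\mathbb P\Big(\sum_va_vB_v\le D/4\Big)\le e^{-D/8}.$$

This proves (20).

*Case 2: $R_0<R/40$.* Shrink $f_v$ to squared norm $\tau\tilde e_v$, where $\tilde e_v=e_v/\max(w_v,1)$. Let $X$ be the image of this function under a uniformly random automorphism $\pi$, and take $D=R$.

We first check that the isotonic regression of $\tilde e$ is $\tilde w=\min(w,1)$. Let $B=\{w=a\}$ and let $T$ be a subtree. Then $\{w>a\}\cup(T\cap B)$ is a subtree. By (12), $e(T\cap B)\le a|T\cap B|$, with equality if $B\subseteq T$. Dividing by $\max(a,1)$ and summing over $B$ verifies (12) for $(\tilde e,\tilde w)$. In particular, $\|X\|^2=\tau R$.

Put $T_u=\{w>u\}$, and let $X'$ correspond to $\pi'$. Isotonic regression commutes with automorphisms. By Cauchy–Schwarz and (13),

$$2\sqrt{R/\tau}\,\|X-X'\|\ \ge\ \|\pi\tilde e-\pi'\tilde e\|_1\ \ge\ \|\pi\tilde w-\pi'\tilde w\|_1\ =\ 2(R-V), \tag{21}$$

where $V=\int_0^1|\pi T_u\cap\pi'T_u|\,du$.

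If $v$ is a leaf of $T_u$, then (12) applied to $T_u\setminus\{v\}$ gives $e_v\ge w_v>u$. Hence $\int_0^1\ell(T_u)\,du\le R_0$. Only finitely many distinct trees $T_u$ occur, so Hölder's inequality and Lemma 2 give

$$\log\mathbb E(4/3)^V\le\int_0^1\log M(T_u,\pi'T_u)\,du\le R_0\log4.$$

Consequently

$$\mathbb P(V>R/2)\le4^{R/40}(4/3)^{-R/2}\le e^{-R/10}.$$

When $V\le R/2$, (21) gives $\|X-X'\|^2\ge\tau R/4$. This proves (20).

*From (20) to the risk.* If $D<28$, the bound $R^*\ge\tau$ suffices. Otherwise, let the regression function be $F=aX^\circ$, with $a^2=1/(40\Lambda)$. It is a copy of $f$.

Let $\mathbb P_1$ be the joint law of $F$ and the data. Let $\mathbb P_0$ give $F$ the same law, but generate the data independently with regression function zero. By (14),

$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le\Lambda a^2D=D/40.$$

For any estimator $\tilde f$, consider the event

$$G=\big\{\|\tilde f-F\|_P^2<a^2\tau D/(16\Lambda)\big\}.$$

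By (E), two values of $X$ for which $G$ holds with the same $\tilde f$ have squared distance less than $\tau D/4$. Thus $\mathbb P_0(G)\le e^{-D/10}$ by (20). The data processing inequality gives

$$\mathbb P_1(G)\le\frac{D/40+\log2}{D/10}\le\frac12.$$

The Bayes risk is therefore at least $\tau D/(1280\Lambda^2)$. $\square$

This proof uses only that the $W_v$ are orthogonal spaces of bounded functions of mean zero, identified within each depth. We use this observation below with a different system. We also need an elementary lemma.

**Lemma 3.** *Let $z_1,\dots,z_k>0$ have sum $S$. There are $z\in\{z_1,\dots,z_k\}$ and an integer $1\le u\le k$ such that $S/2\le uz\le S$ and $uz^\beta\le2\sum_jz_j^\beta$ for all $\beta>0$.*

**Proof.** Choose $z$ so that the terms $z_j\le z$ have sum at least $S/2$, and so do the terms $z_j\ge z$. Using the first set for $0\le\beta\le1$ and the second for $\beta\ge1$, we get

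$$\sum_jz_j^\beta\ge z^{\beta-1}S/2.$$

Take $u=\lceil S/(2z)\rceil$, which is at most $S/z$. The case $\beta=0$ shows that $u\le k$. $\square$

**Proof of Theorem 4.** Put $\tau=\sigma^2/n$ and $L(u)=u\log(ep/u)$, with $L(0)=0$. The function $L$ is increasing and concave on $[0,p]$.

*Upper bound.* By Theorem 1, it suffices to show that $\mathcal R_\tau(f)\le C\Psi$ for $f\in\mathcal F$. Let $a_1\ge a_2\ge\cdots$ be the ordered norms $\|f_j\|$, and put

$$\Sigma=\min_{0\le u\le s}\Big\{\sum_{j>u}a_j^2+\tau L(u)\Big\}.$$

Let $\tau d_j$ be the value of (5) for $f_j$ on the tree of dyadic intervals alone. Any $u$ covariates have at most $\sum_{k<k_0}\min(u,2^k)\le CL(u)$ ancestors. Hence

$$\mathcal R_\tau(f)\le C\Sigma+\tau\sum_jd_j. \tag{22}$$

The terms with $d_j<2$ contribute at most $\sum_j\min(a_j^2,2\tau)\le2\Sigma$. If $d_j\ge2$, condition (a) with $d=d_j/2$ gives

$$\tau d_j^{2\alpha_i+1}\le C\mathcal N_i(f_j)^2\quad\text{for all }i.$$

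Apply Lemma 3 to these $d_j$, with $\beta=q_i(\alpha_i+1/2)$. It gives $u\le s$ and $d\ge2$ such that

$$\sum_{j:\,d_j\ge2}d_j\le2ud,\qquad \tau d\le CM_i^2u^{-2/q_i}d^{-2\alpha_i}\quad\text{for all }i.$$

When $q_i=\infty$, we use instead that $d$ is one of the $d_j$. So these terms contribute at most $C\Psi$ to (22).

It remains to bound $\Sigma$, which we may assume positive. Let $u_0\le s$ be the least integer with $\tau L(u_0)\ge\Sigma/2$. Taking $u=u_0-1$ in the definition of $\Sigma$ shows that $\sum_{j\ge u_0}a_j^2\ge\Sigma/2$.

Apply Lemma 3 to the positive numbers among $\min(a_j,a_{u_0})^2$. Their sum is at least $\max(\Sigma/2,\,u_0a_{u_0}^2)$. Condition (a) with $d=1$ gives $\|(a_j)\|_{q_i}\le CM_i$. We obtain $u$ and $z$ with

$$u_0/2\le u\le s,\qquad uz\ge\Sigma/4,\qquad z\le CM_i^2u^{-2/q_i}\quad\text{for all }i.$$

Concavity gives $\tau L(u)\ge\Sigma/4$. The term with this $u$ and $d=1$ in (11) shows that $\Sigma\le C\Psi$.

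*Lower bound.* Up to constants, we may restrict (11) to $u$ and $d=2^k$ that are powers of two. Use the first $p'$ covariates, where $p'$ is the largest power of two not exceeding $p$. Choose one covariate in each of the $u$ dyadic groups of size $p'/u$, and give it the component

$$a\sum_{0\le l<d}\psi(dx-l),\qquad a=c\min_iM_iu^{-1/q_i}d^{-\alpha_i}.$$

Let $W_v$ be the span of the corresponding bump at level $k$, and $\{0\}$ at every other level. By (b), all copies of this function lie in $\mathcal F$ if $c$ is small.

For any subtree, each of the $u$ groups contributes at least

$$\min\big\{a^2,\ \tau\big(d+\log_2(p'/u)\big)\big\}$$

to (5). Indeed, a subtree that reaches a bump contains the path through its group. Each bump then costs either $\tau$, if kept, or $a^2/d$, if omitted. Theorem 2 for this system gives $R^*(\mathcal F)\ge c\Psi$. $\square$

**Proof of Corollary 1.** Up to constants, (11) is the sum of two maxima. In the first, $\log(ep/u)$ is dropped. In the second, $d=1$.

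For (i), the first maximum is reached at $u=s$ and $d\asymp n^{1/(2\alpha+1)}$, and the second at $u=s$.

In (ii) and (iii), the second maximum has order

$$\max_u\min\{L(u)/n,\ u^{1-2/q}\}\asymp\{(\log p)/n\}^{1-q/2},$$

because $p\ge n$. For the first maximum, optimize over $u$ with $1\le d\le n^{1/(2\alpha+1)}$. Larger $d$ gives no increase in order.

In (ii) the result is $n^{q/2-1}d^{1-q/2-q\alpha}$, which is largest at an endpoint. In (iii) it is

$$\min\big\{n^{-1/2}d^{1/2-\alpha},\ n^{q/2-1}d^{1-q/2-q\alpha_0}\big\}.$$

If $1-q/2-q\alpha_0\le0$, take $d=1$. Otherwise equate the two terms. They cross in the stated range because $\alpha_0\le\alpha$ and $q\le1$. Both cases give $n^{-\gamma/2}$.

In (iv), optimizing over $d$ leaves

$$\max_{u\le s}\min\big\{un^{-2\alpha/(2\alpha+1)}+L(u)/n,\ 1/u\big\}.$$

For $u\le n$ the first term has order $u\epsilon_n^2$. The maximum therefore has order $\min(s\epsilon_n^2,\epsilon_n)$. $\square$

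**Proof of Proposition 1.** The density bounds give $\|g_j\|^2/\nu\le\|g_j^\circ\|_P^2\le\nu\|g_j\|^2$. For $\|g_j\|_\infty\le1$ and $a>0$, Taylor's formula then gives

$$\log\int e^{ag_j^\circ}dP\le\tfrac12a^2e^{2a}\nu\|g_j\|^2. \tag{23}$$

(i) Let $Z\sim N(0,\Gamma)$, where $\Gamma$ is a correlation matrix with $\Gamma\preceq\nu I$. Chen, Dafnis and Paouris (2015, Theorem 1) show that, for nonnegative functions $G_j$,

$$\mathbb E\prod_jG_j(Z_j)\le\prod_j\{\mathbb EG_j(Z_j)^\nu\}^{1/\nu}.$$

With (23), this proves (B).

For (E), expand the components in normalized Hermite polynomials of the $Z_j$, and let $a_k\in\mathbb R^p$ hold the coefficients of degree $k$. Then

$$\|g^\circ\|_P^2=\sum_{k\ge1}a_k^\top\Gamma^{\circ k}a_k,$$

where $\Gamma^{\circ k}$ is the entrywise power. Schur's product theorem gives $\Gamma^{\circ k}\succeq I/\nu$. Hence $\|g^\circ\|_P^2\ge\|g\|^2/\nu^2$.

(ii) Apply Hölder's inequality across the $K$ sets, independence within each set, and (23) with $a=K$. $\square$
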